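# The Kernel's Tail Sets the Limit of Supervised Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Choi, and Dwivedi showed that a Nadaraya–Watson (NW) estimator built on $\sqrt n$ kernel-thinned observations estimates a $\beta$-Hölder function of $d$ variables with mean squared error $\widetilde O(n^{-\beta/(\beta+d)})$. We determine how far any other choice of coreset can improve this rate when the labels are binary. The answer depends on the tail of the smoothing kernel. For Gaussian and Wendland kernels the exponent is optimal: one explicit regression function defeats every coreset and every bandwidth, even when the points may be placed freely. For Laplace and Matérn kernels the minimax rate is strictly faster, $\widetilde\Theta(n^{-\beta/d}+n^{-2\beta/(2\beta+d)})$, and kernel thinning cannot attain it with any thinning kernel. Among the kernels $\exp(-r^\gamma)$, improvement is possible at the single value $\gamma=1$.

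## 1 Introduction

In classical kernel smoothing, the choice among the usual nonnegative kernels affects only constants. Gaussian, Wendland, and Matérn smoothers all estimate a $\beta$-Hölder function, $\beta\le1$, at the minimax mean squared error (MSE) rate $n^{-2\beta/(2\beta+d)}$. We show that this choice changes the exponent once the smoother must run on a small subset of the data.

Such subsets, or coresets, make prediction cheap. A uniform subsample of size $\sqrt n$ gives MSE of order $n^{-\beta/(2\beta+d)}$. Gong, Choi, and Dwivedi [1] improved this to $n^{-\beta/(\beta+d)}\log^2 n$ with their KT-NW estimator, which selects the subset by kernel thinning (KT) [2, 3]. They give no lower bound, so the remaining gap to the full-data rate could come from the analysis, from the algorithm, or from the use of a coreset at all.

We separate these possibilities for binary responses. The theorem in [1] is stated for additive Gaussian noise, but its proof uses the responses only through a bound on their magnitude and their first two conditional moments. Binary labels meet these requirements, and we verify the same exponent for them. They also make selection a real constraint, since no single label reveals an intermediate value of the regression function.

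Existing lower bounds address other tasks. Phillips and Tai [4] bound the size needed to approximate a given kernel density estimate, and Carrell et al. [5] deduce that the sub-Gaussian constant of Gram–Schmidt thinning is optimal. Coresets for ratios of kernel sums are studied by Zheng and Phillips [6] and, for attention, by Liberty et al. [7]. All of these works fix the kernel's scale and seek to reproduce a quantity computed from the input. A selector that only wants a good regression estimate may change the bandwidth and distort the numerator and denominator together.

That freedom appears in work on data selection for parametric learners [8, 9]. The closest mechanism is that of Borodow [10], whose least-squares selector compensates for the rounding of rare rows by rearranging the frequent ones. Our problem is also a form of one-bit approximation, as in Güntürk and Li [11], but with free centers and a normalized sum.

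**Our contributions.** We find the minimax MSE of thinned NW, up to logarithms, for coreset sizes $m\le\sqrt n$. At $m=\sqrt n$ the results are as follows.

| Smoothing kernel | Best selection rule | Lower bound for KT-NW (Thm. 3) |
|---|---|---|
| Gaussian, Wendland, $e^{-r^\gamma}$ with $\gamma\in(0,2]\setminus\{1\}$ | $n^{-\beta/(\beta+d)}$ (Thm. 1) | $n^{-\beta/(\beta+d)}$ |
| Laplace, Matérn | $n^{-\beta/d}+n^{-2\beta/(2\beta+d)}$ (Thm. 2) | $n^{-\beta/(\beta+d)}$ |

In the first row, the gap to the full-data rate is forced by the use of a coreset. In the second, a polynomial part of it is due to the algorithm.

## 2 Problem setup

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. in $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$. The covariates have a density $p$ with $0<p_{\min}\le p\le p_{\max}$. The regression function $f^\star(x)=\mathbb P(y=1\mid x)$ lies in
$$\Sigma=\{f:\mathcal X\to[0,1]\ :\ |f(x)-f(x')|\le H\|x-x'\|^\beta\},\qquad \beta\in(0,1],\ H>0.$$
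We write $\|f\|_2^2=\int f^2p$, $\mathbb B(x,r)$ for a Euclidean ball, and $|E|$ for the volume of a set $E\subset\mathbb R^d$.

**Thinned NW estimator.** A *configuration* $\mathcal S$ is a finite list of points with labels in $\{0,1\}$, repetitions allowed. We call its points *sites*. A site is *positive* if its label is 1 and *negative* otherwise. Given a kernel profile $\kappa$ and a bandwidth $h>0$, set
$$\hat f_{\mathcal S,h}(x)=\frac{\sum_{(x_i,y_i)\in\mathcal S}y_i\,\kappa(\|x-x_i\|/h)}{\sum_{(x_i,y_i)\in\mathcal S}\kappa(\|x-x_i\|/h)},\qquad 0/0=0.$$

**Minimax risk.** A *selection rule* maps the sample, possibly at random, to a bandwidth and a subsequence $\mathcal S$ of at most $m$ observations. Define
$$\mathcal R_\kappa(n,m)=\inf_{\text{rules}}\ \sup_{f^\star\in\Sigma,\ p}\ \mathbb E\|\hat f_{\mathcal S,h}-f^\star\|_2^2 .$$

Constants $c,C,m_0$ depend only on $d,\beta,H,p_{\min},p_{\max}$, and $\kappa$, and may change between lines. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of $\log m$.

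## 3 Encoding a probability with few labels

This section is motivation only.

### 3.1 Encoding by counts

To reach accuracy $\epsilon$, an estimator must resolve about $\epsilon^{-d/\beta}$ cells. Suppose $f^\star$ is itself of order $\epsilon$. If the sites in a cell have comparable weights, each positive site must be diluted by about $1/\epsilon$ negative ones. This takes $m\approx\epsilon^{-1-d/\beta}$ points, so $\epsilon^2\approx m^{-2\beta/(\beta+d)}$, which is the KT-NW rate.

### 3.2 Encoding by positions

A selector could instead hide the positive site behind a few negative ones. In one dimension, place a positive site at $0$ and negative sites at $\pm\rho h$. For $|x|\ge\rho h$, the estimator equals
$$\frac1{1+2\cosh\rho}\quad\text{if }\kappa(r)=e^{-r},\qquad\qquad \frac1{1+2e^{-\rho^2}\cosh(2\rho x/h)}\quad\text{if }\kappa(r)=e^{-r^2}.$$
With the Laplace kernel, three points transmit any small probability unchanged over any distance. With the Gaussian kernel, the value drifts.

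Our lower bound shows that no arrangement of points repairs this drift. Our upper bound builds clusters of the Laplace kind in every dimension from a random sample. It replaces the two negative sites by a ball of sites, which from far away acts like one heavier site, as in the shell theorem for the Yukawa potential.

## 4 Main results

**Assumption 1 (Kernel types).** The profile $\kappa:[0,\infty)\to[0,1]$ is continuous and nonincreasing with $\kappa(0)=1$. With $\psi=-\log\kappa$, one of the following holds.

- **(C) Compact support.** $\kappa(r)=0$ for $r\ge1$, and $\kappa(r)\ge c(1-r)^C$ for $r<1$.
- **(P) Powered exponential.** $\psi(r)=r^\gamma$ with $\gamma>0$ and $\gamma\ne1$.
- **(E) Exponential tail.** $\psi\in C^1(0,\infty)$ and $|\psi'(r)-1|\le C/r$ for all $r>0$.

Rescaling $r$ only changes the bandwidth. Wendland and Epanechnikov kernels have type (C), the Gaussian kernel has type (P), and the Laplace kernel has type (E). Every Matérn kernel $\kappa(r)\propto r^\nu K_\nu(r)$, $\nu>0$, also has type (E). Indeed $\psi'=K_{\nu-1}/K_\nu$, which is $1+O(1/r)$ at infinity and $o(1/r)$ at zero.

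Our lower bounds in terms of $m$ all use one function. Let $g(z)=1+\operatorname{dist}(z,\mathbb Z^d)^2$, $Q_j=[\frac1{j+1},\frac1j]^d$, and $c_0=\min(H,1)/d$. Define
$$f_0(x)=c_0\sup_{j\ge1}\ \min\big\{2^{-j\beta}g(2^jx),\ \operatorname{dist}(x,\mathbb R^d\setminus Q_j)^\beta\big\}.\tag{1}$$
The function $g$ is $\sqrt d$-Lipschitz with values in $[1,1+d/4]$, so it is $\beta$-Hölder with constant $d$. Minima and suprema preserve Hölder bounds, so $f_0\in\Sigma$.

### 4.1 Gaussian and compactly supported kernels

**Theorem 1 (No coreset improves the exponent).** *Let $\kappa$ have type (C) or (P), and let $m\ge m_0$. Every configuration $\mathcal S$ of at most $m$ sites in $\mathcal X$ and every $h>0$ satisfy*
$$\|\hat f_{\mathcal S,h}-f_0\|_2^2\ \ge\ m^{-\frac{2\beta}{\beta+d}}\log^{-C}m .$$
*If also $\kappa(\|x-x'\|)$ is positive semidefinite and $m\le\sqrt n$, then $\mathcal R_\kappa(n,m)\le Cm^{-2\beta/(\beta+d)}$. In that case $\mathcal R_\kappa(n,m)=\widetilde\Theta(m^{-2\beta/(\beta+d)})$.*

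The proof is in App. A. The lower bound is deterministic, and the sites need not be sample points. It therefore covers selectors that know $f^\star$, have unlimited data, or synthesize their own binary-labeled points. Since $f_0$ does not depend on $m$, allowing constants that depend on the regression function does not help either.

### 4.2 Laplace and Matérn kernels

**Theorem 2 (Exponential tails give a faster rate).** *Let $\kappa$ have type (E), and let $m_0\le m\le\sqrt n$. Then*
$$\mathcal R_\kappa(n,m)=\widetilde\Theta\Big(m^{-\frac{2\beta}{d}}+n^{-\frac{2\beta}{2\beta+d}}\Big).$$

The proof is in App. B. This rate is polynomially faster than that of Thm. 1 for every $\beta$ and $d$. For example, take Lipschitz functions in the plane and $m=\sqrt n$. Up to logarithms, the best Gaussian smoother has MSE $n^{-1/3}$, while the best Laplace smoother attains the full-data rate $n^{-1/2}$.

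Our rule uses a bandwidth of order $n^{-1/d}$ up to logarithms, far below the full-data bandwidth. It searches over subsets and is not computationally efficient.

### 4.3 KT-NW

**Theorem 3 (Even-handed thinning misses the faster rate).** *Let $\kappa$ have any of the three types, let $f^\star=f_0$, and let $m_0\le m\le n$. Suppose a rule keeps at most $m$ observations and, conditionally on the sample, keeps each one with probability at most $m/n$. Then, for any data-dependent bandwidth,*
$$\mathbb E\|\hat f_{\mathcal S,h}-f_0\|_2^2\ge m^{-\frac{2\beta}{\beta+d}}\log^{-C}m .$$
*In particular, for large $n$, the KT-NW estimator of [1] has expected MSE at least $n^{-\beta/(\beta+d)}\log^{-C}n$, whichever kernel is used for thinning.*

The proof is in App. C. Redesigning the meta-kernel of [1] therefore cannot improve the exponent for binary labels. The gain in Thm. 2 requires oversampling the locally rare label.

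## 5 Conclusions

For binary responses, the KT-NW exponent is the best possible for Gaussian and Wendland smoothers. Laplace and Matérn smoothers can do better, and Thm. 2 gives their optimal exponent.

The scope has three limits. First, the lower bounds concern binary labels, and hence any guarantee that holds for all bounded responses. They make no claim about additive Gaussian noise, where a selector can look for observations whose noise happens to be small [8]. Second, $f_0$ takes values near zero, and we do not determine the rates for types (C) and (P) when $f^\star$ stays away from 0 and 1. Third, we have not optimized the logarithms or found a fast algorithm for Thm. 2.

## A Proof of Thm. 1: No coreset improves the exponent

The main step is a local statement at the scale on which the target oscillates. Put $\eta=(4(d+1))^{-3}$. Given $\epsilon>0$ and $\hat f=\hat f_{\mathcal S,h}$, let
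$$\mathrm{Bad}=\{x\in\mathbb R^d:\ |\hat f(x)-\epsilon g(x)|>\eta\epsilon\}.$$
Call the other points *good*. At a good point,
$$\epsilon/2\le\hat f\le2d\epsilon.\tag{2}$$

**Lemma 1 (Local obstruction).** *Under Assumption 1 there are constants $a,L_0$ with the following property. Let $L\ge L_0$ be an integer, $\epsilon\in(0,1]$, $1\le m\le\epsilon e^{L/2}$, $h>0$, and $x_0\in\mathbb R^d$. Let $\mathcal S$ consist of at most $m$ sites in $\mathbb B(x_0,e^L)$, and put $U=\mathbb B(x_0,L^a)$. Then $|\mathrm{Bad}\cap U|\ge L^{-a}$ in each of these cases:*

*(i) $U$ contains no positive site;*

*(ii) $\kappa$ has type (C) or (P), and $U$ contains at most $1/(L\epsilon)$ sites.*

We prove the lemma in App. A.1 and apply it first. Take $m$ large and $L=\lceil8\log m\rceil$. Let $j$ satisfy $L^{a+3}\le2^j\le m^2$, and put $\epsilon=c_02^{-j\beta}$. Let $Q_j'$ be the cube concentric with $Q_j$ and of half its side. Since $j$ is large, (1) gives $f_0(x)=\epsilon g(2^jx)$ on $Q_j'$.

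Dilate the space and the bandwidth by $2^j$. Lemma 1 applies around every point of the dilated domain, because $m/\epsilon\le m^3/c_0\le e^{L/2}$ and $2^j\sqrt d\le e^L$. Since $j\le L$, the dilate of $Q_j'$ has side at least $2^j/(4L^2)$. It therefore contains a fixed family of at least
$$N_j=2^{jd}L^{-d(a+3)}$$
disjoint balls of radius $L^a$. Let $V$ count the balls in this family that satisfy neither (i) nor (ii). Summing over the other balls and undoing the dilation gives
$$\|\hat f_{\mathcal S,h}-f_0\|_2^2\ \ge\ p_{\min}\,\eta^2\epsilon^2L^{-a}\,2^{-jd}\,(N_j-V).\tag{3}$$
This holds for all three kernel types. If $V\le N_j/2$, the right side is at least $2^{-2j\beta}L^{-C}$.

For types (C) and (P), each ball counted by $V$ holds more than $1/(L\epsilon)$ sites. Hence $V\le mL\epsilon\le mL2^{-j\beta}$. Choose the least $j$ with
$$2^{j(\beta+d)}\ge2mL^{1+d(a+3)}.\tag{4}$$
For large $m$ this $j$ lies in the allowed range, and $V\le N_j/2$. Now (3) gives the lower bound of Thm. 1. The upper bound is proved in App. A.2.

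### A.1 Proof of Lem. 1: Local obstruction

We first show that a nearly constant estimator is often bad. Write $\operatorname{osc}_EF=\sup_EF-\inf_EF$.

**Lemma 2 (Flat pieces are bad).** *Let $E$ be a unit segment or a unit cube. Suppose $\hat f=A/B$ on $E$, with $B\ge1$. Suppose positive functions $\tilde A,\tilde B$ on $E$ satisfy*
$$\tilde A-A,\ \tilde B-B\in[0,\eta\epsilon],\qquad \operatorname{osc}_E\log\tilde A,\ \operatorname{osc}_E\log\tilde B\le\eta/4 .$$
*Then at least a fraction $1/(2d+2)$ of $E$ is bad.*

*Proof.* By Fubini's theorem it suffices to treat a segment. Since $0\le A\le B$ and $B\ge1$, we have $|\hat f-\tilde A/\tilde B|\le\eta\epsilon$. Let $v$ be any value of $\tilde A/\tilde B$ on $E$. Then $|\hat f-v|\le\eta(v+\epsilon)$ on $E$. If $E$ has a good point, this forces $v\le2d\epsilon$. So every good point of $E$ satisfies
$$|g-v/\epsilon|\le\tau:=2(d+1)\eta .$$

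The open segment crosses at most $d$ hyperplanes of the form $z_i\in\mathbb Z+\frac12$. Hence $g$ is a monic quadratic in arclength on some subsegment of length at least $1/(d+1)$. A monic quadratic lies within $\tau$ of a given value on a set of length at most $2\sqrt{2\tau}=1/(2d+2)$. The rest of the subsegment is bad. ∎

We now prove Lem. 1. We may assume $\mathcal S$ is nonempty, since otherwise every point is bad. Each case below gives $|\mathrm{Bad}\cap U|\ge L^{-C}$ with $C$ independent of $a$, once $a$ and $L$ are large. Taking $a$ large then finishes the proof.

#### Step I: No site is nearby

For type (C), if $\operatorname{dist}(x_0,\mathcal S)\ge h+1$, then $\hat f=0$ on $\mathbb B(x_0,1)$, and this whole ball is bad.

For types (P) and (E), suppose $\operatorname{dist}(x_0,\mathcal S)\ge3L^2$. These kernels satisfy
$$t\,(\psi'(r)-\psi'(t))\le C\,(1+\psi(r)-\psi(t))\qquad\text{for }0<t\le r.\tag{5}$$
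Indeed, the left side is bounded for type (E) and nonpositive for $\gamma<1$. For $\gamma>1$ it is at most $r\psi'(r)-t\psi'(t)=\gamma(\psi(r)-\psi(t))$.

Almost every $x\in\mathbb B(x_0,1)$ has a unique nearest site location $x_*$. Write $x=x_*+T\theta$ with $\|\theta\|=1$ and $T\ge2L^2$. The location $x_*$ remains nearest along the segment $x_*+t\theta$, $t\in[T-L^2,T]$. On this segment define
$$\Delta_i(t)=\psi(\|x_*+t\theta-x_i\|/h)-\psi(t/h)\ge0 .$$
Then $\hat f=A/B$ with $A=\sum_i y_ie^{-\Delta_i}$ and $B=\sum_i e^{-\Delta_i}\ge1$.

Distance is 1-Lipschitz and $\psi'\ge0$, so (5) gives $\Delta_i'(t)\le C(1+\Delta_i(t))/t$. Since $t\ge L^2$, the function $\min(\Delta_i,L)$ has derivative at most $C_1/L$ almost everywhere, for a constant $C_1$. Set
$$\tilde A=e^{-L}+\sum_iy_ie^{-\min(\Delta_i,L)},\qquad \tilde B=\sum_ie^{-\min(\Delta_i,L)}.$$
These exceed $A$ and $B$ by at most $(m+1)e^{-L}\le\eta\epsilon$, and they take values in $[e^{-L},e^L]$.

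Both $\log\tilde A+C_1t/L$ and $\log\tilde B+C_1t/L$ are nondecreasing, and each increases by $O(L)$ in total. So on one of the $L^2$ unit subsegments, both increase by $O(1/L)$. By Lem. 2, the segment has bad length at least $1/(2d+2)$.

To integrate over $x$, let $\Psi_s(x)=x-s\theta$ for $0\le s\le L^2$. This map keeps each point in its Voronoi cell and is injective off a null set. Its Jacobian is $(1-s/T)^{d-1}\ge2^{1-d}$. Therefore
$$\frac{|\mathbb B(x_0,1)|}{2d+2}\le\int_0^{L^2}\big|\{x\in\mathbb B(x_0,1):\Psi_s(x)\in\mathrm{Bad}\}\big|\,ds\le2^{d-1}L^2\,|\mathrm{Bad}\cap U| .$$

From now on we may assume
$$\operatorname{dist}(x_0,\mathcal S)<h+1\ \text{ for (C)},\qquad \operatorname{dist}(x_0,\mathcal S)<3L^2\ \text{ for (P) and (E)}.\tag{6}$$

#### Step II: The bandwidth is wide

Suppose $h\ge L^3$. We first find a cube $Q=\bar x+[-L^2,L^2]^d\subset U$ on which some site has kernel weight at least $e^{-C_2L}$, for a constant $C_2$.

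For (P) and (E), take $\bar x=x_0$. By (6), some site has weight at least $\kappa(C/L)\ge1/2$ on $Q$.

For (C), let $x_*$ be a site nearest to $x_0$. Obtain $\bar x$ by moving from $x_0$ toward $x_*$ through a distance $\min(\|x_0-x_*\|,\sqrt dL^2+2)$. On $Q$ we then have $\|x-x_*\|\le\min(h-1,2e^L)$. Thus
$$1-\|x-x_*\|/h\ge\max(1/h,\,1-2e^L/h)\ge e^{-L}/4,$$
and the lower bound on $\kappa$ in (C) gives the claim.

Put $w_i(x)=e^{C_2L}\kappa(\|x-x_i\|/h)$, $A=\sum_i y_iw_i$, and $B=\sum_i w_i$. Then $1\le B\le e^{(C_2+1)L}$ on $Q$. Call a site *near* if $\|x_i-\bar x\|_\infty\le3L^2$. For a near site, $\operatorname{osc}_Q\log w_i\le\psi(4\sqrt d/L)\le\eta/4$.

Assign every other site a signed coordinate vector $\mathbf e$ with $\langle x_i-\bar x,\mathbf e\rangle=\|x_i-\bar x\|_\infty=:M$. For $x\in Q$ we have $\langle x_i-x,\mathbf e\rangle\ge2M/3$ and $\|x_i-x\|\le4\sqrt dM/3$. So, within $Q$, the distance to $x_i$ decreases along $\mathbf e$ at rate at least $1/(2\sqrt d)$.

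Let $z$ range over the grid $\bar x+\{-(L^2-d),\dots,L^2-d\}^d$, and let $E_z=z+[-\frac12,\frac12]^d$. Since $E_z\subset\mathbb B(z,\sqrt d/2)$ and $\kappa$ is nonincreasing,
$$w_i(z-d\mathbf e)\le w_i(x)\le w_i(z+d\mathbf e)\qquad\text{for }x\in E_z .$$

Split these sites into $4d$ classes by direction and label. For each class let $F=e^{-L}+\sum_{i\in\text{class}}w_i$. Then
$$\operatorname{osc}_{E_z}\log F\le\log F(z+d\mathbf e)-\log F(z-d\mathbf e).$$
Along each grid line parallel to $\mathbf e$, the right side telescopes to at most $2d\operatorname{osc}_Q\log F=O(L)$. Its average over the grid is therefore $O(1/L)$. Summing over the classes, we find one $z$ at which all $4d$ oscillations are at most $\eta/4$.

Let $\tilde B$ be the sum of all near weights and all the functions $F$. Let $\tilde A$ be the corresponding sum for label 1. Adding positive functions preserves a common bound on their logarithmic oscillation. Also, $\tilde A-A$ and $\tilde B-B$ lie in $[0,4de^{-L}]\subset[0,\eta\epsilon]$. Lemma 2 now gives $|\mathrm{Bad}\cap E_z|\ge1/(2d+2)$.

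#### Step III: The bandwidth is narrow

Suppose $h<L^3$. By (6), $\operatorname{dist}(x_0,\mathcal S)\le2L^3$. Put $b=\max(2,2/\gamma)$ for type (P) and $b=2$ otherwise. Then
$$\kappa(r)\le e^{-L}\kappa(t)\qquad\text{whenever }r\ge L^b(1+t).\tag{7}$$
This is immediate for (C) and (P). For (E), use $\psi(r)-\psi(t)\ge\psi(r)-\psi(r/2)\ge r/2-C$.

Call a site *negligible* at $x$ if its weight is at most $e^{-L}$ times that of the site nearest to $x$. Let $U_1=\mathbb B(x_0,L^{b+4})$ and take $a\ge2b+5$. By (7):

- at points of $\mathbb B(x_0,1)$, all sites outside $U_1$ are negligible;
- at points of $U_1$, all sites outside $U$ are negligible.

If $x\in\mathbb B(x_0,1)$ is good, then $\hat f(x)\ge\epsilon/2>me^{-L}$. Its nearest positive site is therefore not negligible, and so lies in $U_1$. In case (i) this is impossible, and all of $\mathbb B(x_0,1)$ is bad.

In case (ii), let $k$ be the number of sites in $U$, so $1\le k\le1/(L\epsilon)$. Let $t(x)$ and $r(x)$ be the distances, *in units of $h$*, from $x$ to its nearest site and to its nearest positive site. Wherever $\hat f(x)>0$, put
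$$\Delta(x)=\psi(r(x))-\psi(t(x)).$$
At such points of $U_1$ we have $e^{-\Delta}/(2k)\le\hat f\le me^{-\Delta}$. Combining this with (2), a good point has $e^{-\Delta}\le4d/L$ and $e^{\Delta}\le2e^{L/2}$. Hence
$$1\le\Delta(x)\le L\qquad\text{at every good }x\in U_1.\tag{8}$$

For $\lambda\in(0,1)$, let $\Gamma$ contract each point toward its nearest site by the factor $\lambda$. Let $\Gamma_+$ do the same toward its nearest positive site. We claim that, for a suitable $\lambda=L^{-C}$,
$$\text{for almost every good }x\in\mathbb B(x_0,1),\text{ one of }\Gamma x,\ \Gamma_+x\text{ is bad.}\tag{9}$$

Both images lie in $U_1$ by convexity. Each map sends every open cell of the corresponding Voronoi partition into itself by a homothety. So each is injective off a null set and multiplies volume by $\lambda^d$. Thus (9) gives
$$|\mathbb B(x_0,1)|\le(1+2\lambda^{-d})\,|\mathrm{Bad}\cap U_1|,$$
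which proves the lemma.

**Proof of claim (9).** Write $r=r(x)$, $t=t(x)$, and $s=r-t$. We show that one of the images violates (8).

*Type (C).* Take $\lambda=1/L$. Since $\hat f(x)>0$, we have $r<1$. Hence $\Delta(\Gamma_+x)\le\psi(\lambda)<1$.

*Type (P) with $\gamma>1$.* Take $\lambda=L^{-2/(\gamma-1)}$. We have $r(\Gamma_+x)=\lambda r$ and $t(\Gamma_+x)\ge t-(1-\lambda)r=\lambda r-s$. Also $r^{\gamma-1}s\le r^\gamma-t^\gamma\le L$ by (8). Therefore
$$\Delta(\Gamma_+x)\le\gamma(\lambda r)^{\gamma-1}s\le\gamma\lambda^{\gamma-1}L<1 .$$

*Type (P) with $\gamma<1$.* Take $M=L^{2/(\gamma(1-\gamma))}$ and $\lambda=1/(2M)$. If $r\le M$, then $\Delta(\Gamma_+x)\le(\lambda r)^\gamma<1$.

If $r>M$, then (8) gives $1\le r^\gamma-t^\gamma\le r^{\gamma-1}s$, so $s\ge s_0:=r^{1-\gamma}$. We have $t(\Gamma x)=\lambda t$ and $r(\Gamma x)\ge r-(1-\lambda)t\ge\lambda t+s_0$. By concavity,
$$\Delta(\Gamma x)\ge\gamma s_0(\lambda r+s_0)^{\gamma-1}=\gamma(\lambda+r^{-\gamma})^{\gamma-1}\ge\gamma(2M^{-\gamma})^{\gamma-1}=\gamma2^{\gamma-1}L^2>L .\qquad∎$$

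### A.2 Proof of the upper bound

We adapt the numerator–denominator argument of [1], replacing KT by the Gram–Schmidt walk, as [5] does for other thinning tasks.

We use the following consequence of [12, Thm. 1.4]. Given Hilbert-space vectors $v_1,\dots,v_n$ of norm at most 1 and $q\in[0,1]$, there is a random $z\in\{0,1\}^n$ with
$$\mathbb E\Big\langle\theta,\sum_i(z_i-q)v_i\Big\rangle^2\le10\|\theta\|^2\qquad\text{for all }\theta .$$

Fix $h\le1$, and let $\varphi$ be a feature map of $\kappa(\|x-x'\|/h)$. Conditionally on the sample, apply this result with $v_i=(\varphi(x_i),y_i\varphi(x_i),1)/\sqrt3$ and $q=m/(2n)$. Keep the observations with $z_i=1$.

Fix $x\in\mathcal X$ and put $K_i=\kappa(\|x-x_i\|/h)$. The sums $\sum(z_i-q)K_i$, $\sum(z_i-q)y_iK_i$, and $\sum(z_i-q)$ each have second moment at most 30. All three kernel types satisfy
$$\mathbb EK_i\ge ch^d,\qquad \mathbb EK_i^2\le Ch^d,\qquad \mathbb E\big[K_i\|x_i-x\|^\beta\big]\le Ch^{d+\beta}.$$

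Let $B=\sum z_iK_i$, $W=\sum z_i(y_i-f^\star(x))K_i$, and $\mu=qn\,\mathbb EK_1$. Then
$$\mathbb E(B-\mu)^2+\mathbb EW^2\le C\big(1+q^2nh^d+q^2n^2h^{2d+2\beta}\big).$$
The error at $x$ is at most 1, and it equals $|W|/B$ when $B>0$. Splitting on the event $B<\mu/2$ gives
$$\mathbb E(\hat f(x)-f^\star(x))^2\le\frac{4\,\mathbb E[(B-\mu)^2+W^2]}{\mu^2}\le C\Big(\frac1{(mh^d)^2}+\frac1{nh^d}+h^{2\beta}\Big).\tag{10}$$

For $h=m^{-1/(\beta+d)}$ and $n\ge m^2$, this is $O(m^{-2\beta/(\beta+d)})$. More than $m$ points are kept with probability at most $120/m^2$. In that event we return a single point instead, which adds at most $120/m^2$ to the risk. Integrating over $x$ completes the proof. ∎

With $z_i=q=1$, the first term on the right of (10) is absent and positive semidefiniteness is not needed. So for every kernel in Assumption 1, the full-data NW estimator $\tilde f$ with bandwidth $n^{-1/(2\beta+d)}$ satisfies
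$$\mathbb E\|\tilde f-f^\star\|_2^2\le Cn^{-2\beta/(2\beta+d)}.\tag{11}$$

## B Proof of Thm. 2: Exponential tails give a faster rate

**Lower bound.** Every ball counted by $V$ in (3) contains a positive site, so $V\le m$. Take the least $j$ with $2^{jd}\ge2mL^{d(a+3)}$, which lies in the allowed range for large $m$. Then (3) gives
$$\|\hat f_{\mathcal S,h}-f_0\|_2^2\ge m^{-2\beta/d}\log^{-C}m$$
for every configuration of at most $m$ sites in $\mathcal X$ and every $h$.

The other term is classical. With binary responses and uniform covariates, every estimator has worst-case risk at least $cn^{-2\beta/(2\beta+d)}$ over $\Sigma$ [13].

**Upper bound.** We may assume $m^2\le n\le m^3$. If $n$ is larger, use only $m^3$ observations, noting that $m^{-6\beta/(2\beta+d)}\le m^{-2\beta/d}$.

The construction needs very accurate equal-weight cubature rules among very few random points.

**Lemma 3 (Cubature inside a random sample).** *Let $J\ge J_0(d)$ be an integer, let $k=J^{9d+18}$, and let $u$ be uniform on the unit ball. With probability at least $1-2^{-J}$, a sample of $500Jk^2$ independent copies of $u$ contains $k$ points $u_1,\dots,u_k$ such that*
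$$\Big|\frac1k\sum_{i=1}^ku_i^\alpha-\mathbb Eu^\alpha\Big|\le e^{-J}\qquad\text{for all multi-indices }|\alpha|\le J.\tag{12}$$

The proof is in App. B.1. Set
$$R=3\log n,\qquad J=\lceil10\sqrt dR\rceil,\qquad k=J^{9d+18},\qquad h=(J^2k^3/n)^{1/d},$$
$$N=\Big\lfloor\min\big\{(m/(2k))^{1/d},\,n^{1/(2\beta+d)}\big\}\Big\rfloor,\qquad \delta=1/N .$$
For large $m$, $\delta$ is small and $\delta/h\ge n^{1/(3d)}$. In Steps I–IV we use $f^\star$ to show that a good subsequence exists. Step V finds a good subsequence from the data.

#### Step I: A ball of sites acts as one weighted site

Let $\Phi(\rho)=\mathbb Ee^{\rho\langle\theta,u\rangle}$, which is the same for every unit vector $\theta$. It is continuous and increasing on $[0,\infty)$, with $\Phi(0)=1$ and $\Phi(\rho)\ge ce^{\rho/2}$.

A *$\rho$-ball at $o$* is a set of $k$ sites $o+\rho hu_i$ whose $u_i$ lie in the unit ball and satisfy (12).

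Let $1\le\rho\le R$. The degree-$J$ Taylor polynomial of $u\mapsto e^{\rho\langle\theta,u\rangle}$ has coefficients of total absolute value at most $e^{\sqrt d\rho}$. Its remainder on the unit ball is at most $e^\rho(e\rho/J)^{J+1}\le e^{\rho-J}$. Hence, uniformly in $\theta$,
$$\Big|\frac1k\sum_ie^{\rho\langle\theta,u_i\rangle}-\Phi(\rho)\Big|\le3e^{\sqrt d\rho-J}\le\frac1n .$$

For $r\ge2R^2$ and $\|w\|\le R$, we have $\|r\theta-w\|=r-\langle\theta,w\rangle+O(R^2/r)$. Condition (E) then gives
$$\psi(\|r\theta-w\|)=\psi(r)-\langle\theta,w\rangle+O(R^2/r).$$
So at $x=o+hr\theta$, the total weight of a $\rho$-ball at $o$ is
$$k\,\Phi(\rho)\,\kappa(r)\,\exp\big(O(R^2/r+1/n)\big).\tag{13}$$

#### Step II: One cluster per cell

Partition $\mathcal X$ into $N^d$ cubes of side $\delta$. The *core* of a cell is the concentric cube of side $\delta/2$. A ball of radius $Rh$ centered in the core lies in the cell.

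Consider a cell $Q$ with $f^\star\le1/2$ at its center. The other cells are treated by exchanging the labels. Put $v=v_Q=\min_Qf^\star\le1/2$. Since $\delta$ is small, label 0 has conditional probability at least $1/4$ throughout $Q$. Choose a cluster with center $o_Q$ as follows.

1. If $v\le\delta^\beta$, take one negative site $o_Q$ in the core.
2. If $v>\delta^\beta$ and $\frac{1-v}v\ge k\Phi(1)$, take one positive site $o_Q$ in the core. Add a negative $\rho$-ball at $o_Q$, where $k\Phi(\rho)=\frac{1-v}v$.
3. Otherwise, let $o_Q$ be the center of $Q$. Take a positive $1$-ball and a negative $\rho$-ball at $o_Q$, where $\Phi(\rho)=\Phi(1)\frac{1-v}v$.

In cases 2 and 3 we have $\Phi(1)\le\Phi(\rho)\le n\Phi(1)$, so $1\le\rho\le R$. By (13), the ratio of positive to negative weight at distance $rh\ge2R^2h$ from $o_Q$ is $\frac v{1-v}\exp(O(R^2/r+1/n))$.

Let $\hat f_Q$ be the NW estimator of this cluster alone. It takes values in $[0,1]$, and the logistic function is Lipschitz. So in all three cases, for every $x$,
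$$|\hat f_Q(x)-v_Q|\le C\delta^\beta+C\min\Big\{1,\frac{R^2h}{\|x-o_Q\|}\Big\}.\tag{14}$$
The union $\mathcal S^\circ$ of the clusters has at most $2kN^d\le m$ sites.

#### Step III: The sample contains the clusters

Take the single sites in cases 1 and 2 from the first half of the sample. In each such cell, the expected number of candidates is at least $cn\delta^{d+\beta}\ge cn^{\beta/(2\beta+d)}$. So a candidate exists except with probability $\exp(-cn^{\beta/(2\beta+d)})$.

Condition on the first half, which fixes all centers, and take the balls from the second half. On each required Euclidean ball, the required label has conditional probability at least $c/k$. The law of one observation is therefore a mixture in which "uniform on that ball, with that label" has weight at least $ch^d/k$.

The number of observations drawn from this component is binomial with mean at least $cJ^2k^2$. By a Chernoff bound, it is at least $500Jk^2$ except with probability $2^{-J}$. Given the component indicators, these observations are independent and uniform on the ball, so Lem. 3 applies.

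Since $2^{-J}\le n^{-20}$, a union bound shows that all clusters exist with probability at least $1-1/n$.

#### Step IV: Combining the clusters

At each $x$, the value $\hat f_{\mathcal S^\circ,h}(x)$ is a convex combination of the values $\hat f_Q(x)$. The cell containing $x$ has a site within distance $\sqrt d\delta$. By (E), the cells farther than $3\sqrt d\delta$ from $x$ therefore have total coefficient at most $Cme^{-2\sqrt d\delta/h}\le1/n$.

There are $O(1)$ other cells, and each satisfies $|v_Q-f^\star(x)|\le C\delta^\beta$. Squaring (14) and integrating gives
$$\|\hat f_{\mathcal S^\circ,h}-f^\star\|_2^2\le C\delta^{2\beta}+\frac C{\delta^d}\int_{\|z\|\le4\sqrt d\delta}\min\Big\{1,\frac{R^4h^2}{\|z\|^2}\Big\}dz=\widetilde O\Big(N^{-2\beta}+(N^d/n)^{\min(1,2/d)}\Big).$$

If $d=1$, then $N/n\le n^{-2\beta/(2\beta+1)}$. If $d\ge2$, then $N^d\le\sqrt n$ gives $(N^d/n)^{2/d}\le N^{-2}\le N^{-2\beta}$. In both cases the error is $\widetilde O(m^{-2\beta/d}+n^{-2\beta/(2\beta+d)})$.

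#### Step V: A rule that does not know $f^\star$

The bandwidth $h$ depends only on $n$ and $d$. Let $\tilde f$ be the full-data estimator in (11). Select the subsequence $\mathcal S$ of size at most $m$ that minimizes $\int_{\mathcal X}(\hat f_{\mathcal S,h}-\tilde f)^2dx$. By the triangle inequality and the bounds on $p$,
$$\|\hat f_{\mathcal S,h}-f^\star\|_2^2\le C\|\hat f_{\mathcal S^\circ,h}-f^\star\|_2^2+C\|\tilde f-f^\star\|_2^2$$
whenever $\mathcal S^\circ$ exists. Otherwise the error is at most 1. Taking expectations proves the theorem. ∎

### B.1 Proof of Lem. 3: Cubature inside a random sample

The lemma is a multivariate form of the exponential accuracy of random subset sums [14]. We use the Fourier method that Peled [15] applies to random moment vectors and Hoberg and Rothvoss [16] apply to discrepancy.

Let $\mathbf v(u)=(u^\alpha-\mathbb Eu^\alpha)_{1\le|\alpha|\le J}\in\mathbb R^D$, where $D\le(J+1)^d$. For $\omega\in\mathbb R^d$, the polynomial $P_\omega=\langle\omega,\mathbf v\rangle$ has mean zero. Write $\|P_\omega\|_\infty$ for its supremum norm on the unit ball, and put $\phi(\omega)=\mathbb Ee^{\mathrm iP_\omega(u)}$. We claim that
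$$1-|\phi(\omega)|\ge cJ^{-2d-4}\min(1,\|P_\omega\|_\infty^2).\tag{15}$$
We prove this at the end of the section.

Take $k$ independent pools $(u_{il})_{l\le M}$, $i\le k$, each of size $M=500k$. It suffices to show that, with probability at least $1/2$, some choice of one point per pool satisfies (12). The sample supplies $J$ independent repetitions of this experiment.

Let $\hat\phi_i(\omega)=M^{-1}\sum_le^{\mathrm iP_\omega(u_{il})}$, and let $\omega\sim\mathcal N(0,e^{4J}I_D)$ be independent of the pools. The Gaussian characteristic function gives
$$Z:=\frac1{M^k}\sum_{l_1,\dots,l_k}\exp\Big(-\frac{e^{4J}}2\Big\|\sum_i\mathbf v(u_{il_i})\Big\|^2\Big)=\mathbb E_\omega\prod_{i=1}^k\hat\phi_i(\omega).$$
For fixed $\omega$, we have $\mathbb E\hat\phi_i=\phi$ and $\mathbb E|\hat\phi_i|^2=|\phi|^2+(1-|\phi|^2)/M$. Define
$$\Omega=\{\omega:\|P_\omega\|_\infty\le k^{-1/3}\},\qquad \mathcal I=\mathbb E_\omega\big[|\phi|^k\mathbf 1_\Omega\big].$$

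**Size of $\mathcal I$.** If $\|\omega\|_\infty\le1/(2Dk)$, then $\|P_\omega\|_\infty\le1/k$, so $\omega\in\Omega$ and $|\phi|^k\ge1/2$. For large $J$ this gives
$$\mathcal I\ge\frac12\Big(\frac{e^{-2J}}{5Dk}\Big)^D\ge e^{-3JD}.$$

**Low frequencies.** On $\Omega$, we have $\operatorname{Re}\phi\ge1/2$ and $|\operatorname{Im}\phi|=|\mathbb E(\sin P_\omega-P_\omega)|\le1/(6k)$. Thus $|\arg\phi^k|\le1/3$, and
$$\operatorname{Re}\mathbb E_\omega[\phi^k\mathbf 1_\Omega]\ge0.9\,\mathcal I .$$
By independence of the pools, on $\Omega$ we also have
$$\mathbb E\Big|\prod_i\hat\phi_i-\phi^k\Big|^2\le|\phi|^{2k}\big((1+4/M)^k-1\big)\le\frac{|\phi|^{2k}}{100}.$$

**High frequencies.** Off $\Omega$, the Cauchy–Schwarz inequality and (15) give, for large $J$,
$$\mathbb E\Big|\prod_i\hat\phi_i\Big|\le e^{-k(1-|\phi|)/4}\le\exp(-cJ^{-2d-4}k^{1/3})=\exp(-cJ^{d+2})\le\frac{\mathcal I}{10}.$$

**Conclusion.** Integrating the two bounds over $\omega$ gives $\mathbb E\big|Z-\mathbb E_\omega[\phi^k\mathbf 1_\Omega]\big|\le\mathcal I/5$. By Markov's inequality, $Z\ge\mathcal I/2$ with probability at least $1/2$. In that event, one term of the average defining $Z$ is at least $e^{-3JD-1}$. For this term,
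$$\Big\|\sum_i\mathbf v(u_{il_i})\Big\|\le e^{-2J}\sqrt{6JD+2}\le e^{-J},$$
which implies (12).

**Proof of claim (15).** Assume $P=P_\omega\ne0$. Let $G$ be the maximum of $\|\nabla P\|$ on the unit ball, attained at $u_0$ with gradient direction $\mathbf e$. Since $P$ has mean zero, it vanishes somewhere in the ball, so $G\ge\|P\|_\infty/2$.

Kellogg's inequality [17] states that a real polynomial $q$ of degree at most $J$ satisfies $\max\|\nabla q\|\le J^2\max|q|$ on the unit ball. Applied to $\partial_{\mathbf e}P$, it gives $G/2\le\partial_{\mathbf e}P\le G$ on the part of the unit ball within $1/(2J^2)$ of $u_0$. This set contains a ball of radius $1/(4J^2)$. It therefore contains a cube of side $\ell=1/(2\sqrt dJ^2)$ with an edge parallel to $\mathbf e$.

Let $\vartheta=\arg\phi(\omega)$, so that $1-|\phi|=\mathbb E[1-\cos(P-\vartheta)]$. The polynomial $P$ maps each segment crossing the cube in direction $\mathbf e$ monotonically onto an interval of length $\lambda\ge G\ell/2$. A change of variables on the segment gives
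$$\int(1-\cos(P-\vartheta))\,ds\ge\frac{\lambda-2|\sin(\lambda/2)|}G\ge\frac{c\lambda\min(1,\lambda^2)}G\ge c\ell^3\min(1,G^2).$$
Integrating over the other $d-1$ directions yields $1-|\phi|\ge c\ell^{d+2}\min(1,G^2)$, which proves (15). ∎

## C Proof of Thm. 3: Even-handed thinning misses the faster rate

Choose $j$ by (4), with $\epsilon$ and $Q_j'$ as in App. A. Every ball counted by $V$ contains a positive site. By the assumption on inclusion probabilities,
$$\mathbb EV\le\sum_{i=1}^n\mathbb P(i\text{ is kept},\ y_i=1,\ x_i\in Q_j')\le m\sup_{Q_j'}f_0\le2dm\epsilon\le N_j/2 .$$
Inequality (3) holds for all bandwidths simultaneously, and its right side is affine in $V$. Taking expectations gives the first claim.

For KT-NW we use the algorithm as specified in [1, App. A], with $n$ a power of 4. Its coreset is a subset of the output of KT-Compress with parameter $\mathfrak g=\lceil\log_2\log n+3.1\rceil$. To reach that output, an observation must survive $\log_4n-\mathfrak g$ halvings. Each halving returns a set or its complement according to a fresh fair coin, whatever the thinning kernel.

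Given the sample, each observation is therefore kept with probability at most $2^{\mathfrak g}/\sqrt n$. The second claim follows from the first with $m=2^{\mathfrak g}\sqrt n\le18\sqrt n\log n$. ∎
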